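# LOWER BOUNDS FOR EXACT PLANTED CLIQUE IN EVERY LINEAR FORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for refuting an $\omega$-clique in $G(n,1/2)$ that hold for every linear formulation of the problem. A formulation is fixed before the graph is seen, and may use any auxiliary variables and any coefficients. The graph enters through hard constraints, which set the variables attached to non-edges exactly to $0$. Fix $\epsilon\in(0,1)$ and let $\omega\le n^{1-\epsilon}$. We show that systems of linear equations over any field (monotone span programs) need size $n^{\Omega(\epsilon^2\log n)}$, which is optimal at $\omega=n^{1-\epsilon}$. Linear programs with arbitrary real coefficients need size $n^{\Omega(\epsilon^3\sqrt{\log n})}$, however small the margin by which they refute.

The main tool is a locality theorem. In any small linear system, the solution attached to a large random clique splits into exact solutions, each using only a small clique and the random graph. This lets us correct a pseudo-expectation so that quasi-polynomially many arbitrary hard constraints hold at once.

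## 1. Introduction

Does the hardness of planted clique depend on how the problem is written down? A graph $G\sim G(n,1/2)$ has clique number about $2\log n$, yet known efficient algorithms rule out or find cliques only from size about $\sqrt n$ [AKS98, FK00]. Much of the evidence for this gap comes from lower bounds against particular relaxations.

Such bounds can be sensitive to the formulation. The Sum-of-Squares (SoS) bound of [BHK+19] treats the clique size as an objective. To impose the single equation $\sum_v x_v=\omega$, Pang [Pan21] needed a new pseudo-expectation and a new analysis. Both [Pan21] and [KM21] ask for general methods to handle such *hard* constraints. An algorithm designer can add far more than one equation: new variables for any functions of the clique, together with all linear relations among them. The following model allows this.

**Definition 1.1.** A **linear formulation** of size $r$ over a field $\mathbb F$ is a system $Ay=b$ in variables $y_1,\dots,y_r$, some of which are labelled by pairs from $[n]$. It **accepts** a graph $G$ if the following has a solution:

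$$Ay=b,\qquad y_i=0\ \text{ whenever the label of }y_i\text{ is a non-edge of }G.\tag{1.1}$$

An **LP formulation** has $\mathbb F=\mathbb R$ and also requires $y\ge0$. Either kind is a **formulation of $\omega$-Clique** if it accepts the graph $K_t$, consisting of one clique on $t$, for at least half of the $\omega$-sets $t\subseteq[n]$.

Here $A$, $b$ and the labels do not depend on $G$. We do not charge for the number of equations or the length of the coefficients. A sound refutation method accepts every $K_t$, and refutes $G$ by showing that (1.1) is infeasible.

Linear formulations are monotone span programs [KW93], or equivalently linear secret-sharing schemes. LP formulations include the following.

- The Sherali–Adams relaxations of Exact Clique, with any graph-independent extension variables.
- The monotone linear programs of [OP19], which test feasibility of $A'y\le b'+Bg$, where $B\ge0$ and $g$ is the edge indicator of $G$. To see this, replace $g_e$ by a variable in $[0,1]$ labelled $e$.
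- Monotone circuits and real span programs, which those programs simulate [OP19].

Exactness matters here. Gaussian elimination and exact LP solvers detect infeasibility by an exponentially small margin, so a point that nearly satisfies (1.1) does not fool them.

### 1.1. Previous work

For fixed hierarchies on $G(n,1/2)$, lower bounds are known for Lovász–Schrijver [FK03] and for SoS [BHK+19, Pan21]. Monotone circuits separating cliques from random graphs are treated in [Ros14, BM25]. Pseudo-measures on random graphs give size bounds for Sherali–Adams with bounded coefficients [dRPR23] and for tree-like semantic proofs [dREGR26]. Those pseudo-measures satisfy the non-edge constraints only approximately. The proofs they rule out may depend on $G$, so the results are incomparable with ours.

For monotone span programs, superpolynomial and exponential bounds are known in the worst case [BGW99, RPRC16, PR18]. They rest on rank arguments [Raz90] for structured instances. Sheshadri [She26] recently proved worst-case bounds for circuits with span program gates and rational LP gates, with the bit length charged. He obtains exact zeros by a projection that uses the structure of his instances.

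For general relaxations that certify with a noticeable margin, there are bounds for clique in the worst case [BM13], for LPs on random CSPs [BR20], and for SDPs on worst-case CSPs [KL26]. Hrubeš [Hru20] studies the additional power of an arbitrarily small margin.

We know of no earlier superpolynomial bound on $G(n,1/2)$, with $\omega=n^{\Omega(1)}$, for either model in Definition 1.1.

### 1.2. Results

Fix $\epsilon\in(0,1)$, let $\omega\le n^{1-\epsilon}$, and put $c_0=10^{-6}$. "W.h.p." means with probability $1-o(1)$ over $G\sim G(n,1/2)$, uniformly in the formulation and the field.

**Theorem 1.** *Over any field, a linear formulation of $\omega$-Clique of size at most $n^{c_0\epsilon^2\log n}$ accepts $G$ w.h.p.*

**Theorem 2.** *Consider an LP formulation of $\omega$-Clique of size $r$, with arbitrary real coefficients.*

1. *If $r\le n^{c_0\epsilon^3\sqrt{\log n}}$, it accepts $G$ w.h.p.*
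2. *Suppose $r\le n^{c_0\epsilon^2\log n}$, and half of the $\omega$-cliques are accepted with solutions in $[0,1]^r$. Then w.h.p. there is $y\ge0$ with $Ay=b$ in which every variable labelled by a non-edge is at most $n^{-c_0\epsilon^2\log n}$.*

Both theorems reach far above $\sqrt n$, where a polynomial-size SDP refutes the clique [FK00]. For $\sqrt n\ll\omega\le n^{1-\epsilon}$ they therefore separate semidefinite from linear formulations on random inputs, even in exact arithmetic.

The exponent in Theorem 1 is optimal up to its constant.

**Observation 1.1.** *For $\omega=\lfloor n^{1-\epsilon}\rfloor$, there are formulations of both kinds, of size $n^{O(\epsilon^2\log n)}$, that accept all $\omega$-cliques and reject $G$ w.h.p.* (cf. [BM25])

*Proof.* Let $j=\lceil3\epsilon\log n\rceil$. Split $[n]$ into $\lfloor\omega/j\rfloor$ parts of size $n^{\epsilon+o(1)}$. Every $\omega$-set has $j$ vertices in some part. By a first moment bound, w.h.p. no part contains a $j$-clique of $G$. For each $j$-set $C$ inside a part, take a variable $y_C$, and for each pair $e\subseteq C$ a variable labelled $e$ that is required to equal $y_C$. Finally require $\sum_Cy_C=1$. ∎

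We do not obtain the matching exponent in Theorem 2(1), and we prove nothing here about semidefinite formulations.

## 2. Key technical ideas

### 2.1. Hard constraints are local

Let $c(t)$ be the solution attached to a random clique $t$. Our main step (Theorem 3) writes

$$c(t)=\sum_{C\subseteq t,\ |C|\le D}\varphi_C,$$

where $D$ is about $\log r/(\epsilon\log n)$. Each $\varphi_C$ lies in the span of the clique solutions. It uses only pairs inside $C$ and edges from a reserved part $R$ of $G$.

Theorem 1 follows quickly: some $\varphi_C$ can be normalized to a solution, and $G$ contains some such $C$ as a clique.

### 2.2. Shrinking the system

We prove locality by alternating two steps.

First take a sparse random vertex set $W$. We rewrite $c(t)$ using cliques that lie in $W$ apart from at most $D$ vertices. The only constraints that still need attention are on variables touching $W$, and these form a polynomially small fraction. The rewriting uses a basis chosen as a function of $W\cup t$ alone. This is a linear-algebraic form of the fragment arguments of [ALWZ21, PP24]. The plan of leaving a smaller remainder is suggested by the shift theorem for FI-modules [Nag15].

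The new system has few equations but many variables. In the second step we reveal the edges at a fresh vertex set $S$ and discard the variables that become redundant. A count in the style of Clarkson's sampling lemma [Cla95] shows that the survivors are comparable in weighted number to the equations. After $D$ rounds nothing is left.

### 2.3. An exact pseudo-expectation

We extend the Feige–Krauthgamer moments [FK03] to arbitrary functions of $t$. The result $\widetilde E_G$ is tiny on any fixed bounded function supported on the supersets of a small non-clique. We apply it to the local decomposition and delete the terms whose $C$ is not a clique. Every hard constraint then holds exactly, and the values barely move (Theorem 4).

### 2.4. Positivity at all scales

With arbitrary real coefficients, the positive part of a variable may be far smaller than its error. We use the scores of [She26], which record the scale that a function attains on a spread family. In place of a bound on bit length, we reweight the cliques by a fixed-point argument so that no variable exceeds its scores.

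### 2.5. Structure of the paper

Section 3 defines the pseudo-expectation and Section 4 collects tools. Section 5 proves locality. Section 6 derives Theorem 1 and the exact correction. Section 7 proves Theorem 2.

**Notation.** Logarithms are base $2$. A *$p$-random* subset includes each element independently with probability $p$. Sets of size at most $1$ count as cliques. Put $\chi_e=1$ on edges of $G$ and $\chi_e=-1$ on non-edges. For a set $T$ of pairs, $\chi_T=\prod_{e\in T}\chi_e$, and $V(T)$ is the set of vertices covered by $T$. As in [Pan21],

$$\widetilde{\mathrm{Cl}}_C=\sum_{T\subseteq\binom C2}\chi_T=2^{\binom{|C|}2}\cdot\mathbf 1[C\text{ is a clique}].$$

**Parameter regime.** Throughout, $n$ is large in terms of $\epsilon$, and

$$q=n^{-\epsilon/2},\qquad L=\log(1/q),\qquad\sigma=\sqrt q,\qquad\tau=\lfloor L/10\rfloor,\qquad h=2\lceil L^2\rceil.$$

We write $\mu$ for the law of a $q$-random subset of $[n]$.

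## 3. The pseudo-expectation

**Definition 3.1.** Let $U\subseteq[n]$ and $0<q'\le2q$, and let $t$ be a $q'$-random subset of $U$. Put $\xi_v=(\mathbf 1[v\in t]-q')/(1-q')$ and $\xi_Z=\prod_{v\in Z}\xi_v$. For a real function $f$ of $t$, define

$$\widetilde E^U_Gf=\sum_{T\subseteq\binom U2,\ |V(T)|\le\tau}\chi_T(G)\ \mathbb E_t\big[f\,\xi_{V(T)}\big].$$

When $U=[n]$ and $q'=q$, we write $\widetilde E_G$.

This is pseudo-calibration [BHK+19] with the vertex indicators centered. The centering is what allows cliques above $\sqrt n$. Note that $\widetilde E_G1=1$.

**Lemma 3.1.** *For $f$ independent of $G[U]$, the following hold.*

1. $\mathbb E_G(\widetilde E^U_Gf)^2\le\mathbb E_tf^2$.
2. *Suppose $|f|\le1$ and $f(t)=0$ unless $C\subseteq t$, where $C\subseteq U$ and $|C|\le\tau/2$. Then*

$$\widetilde E^U_Gf=\widetilde{\mathrm{Cl}}_C\sum_{Z\subseteq U\setminus C,\ |Z|\le\tau-|C|}g_Z(G)\,\mathbb E_t[f\xi_Z]\ +\ \mathrm{err},\qquad(\mathbb E_G\,\mathrm{err}^2)^{1/2}\le2^{-L^2/100}.$$

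*Here $g_Z$ is the sum of $\chi_T$ over all $T$ that have no pair inside $C$ and satisfy $V(T)\setminus C=Z$.*

*Proof.* The $\xi_Z$ are orthogonal and $\mathbb E\xi_Z^2\le(4q)^{|Z|}$. Hence

$$\sum_Z(4q)^{-|Z|}\,\mathbb E[f\xi_Z]^2\le\mathbb Ef^2.\tag{3.1}$$

For $|Z|\le\tau$, at most $2^{\tau|Z|}\le(4q)^{-|Z|}$ sets $T$ have $V(T)=Z$. Orthonormality of the $\chi_T$ gives (1).

For (2), note that $\xi_v=1$ on the support of $f$ for every $v\in C$. The terms with $|V(T)\setminus C|\le\tau-|C|$ give the main part, after summing over the pairs inside $C$. Every other term has $Z=V(T)\setminus C$ of size in $(\tau/2,\tau]$, and each such $Z$ arises from at most $2^{2\tau^2}$ sets $T$. By (3.1),

$$\mathbb E\,\mathrm{err}^2\le2^{2\tau^2}(4q)^{\tau/2}\le2^{-L^2/50}.\qquad∎$$

**Lemma 3.2.** *Let $U$ be a $p$-random subset of $[n]$ with $p\ge1/2$, and let $q'=q/p$. Then $\mathbb E_U\widetilde E^U_Gf=\widetilde E_Gf$ for all $G$ and $f$.*

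*Proof.* Marginally $t\sim\mu$. Given $t$, the variables $\mathbf 1[v\in U]\,\xi_v$ are independent. The conditional mean of each is a function of $\mathbf 1[v\in t]$ that has mean $0$ and equals $1$ when $v\in t$. It is therefore $(\mathbf 1[v\in t]-q)/(1-q)$. Now compare the coefficients of each $\chi_T$. ∎

## 4. Some preparation

### 4.1. Solutions attached to random sets

Given a formulation of $\omega$-Clique, let $\mathcal T$ be the family of vertex sets containing an accepted $\omega$-set. For $t\in\mathcal T$, let $y(t)$ be a solution for one such $\omega$-set, and put $y_0(t)=1$. For $t\notin\mathcal T$, put $y(t)=0$ and $y_0(t)=0$. Then for all $t$,

$$Ay(t)=y_0(t)\,b,\qquad y_i(t)=0\ \text{ if }y_i\text{ has a label not contained in }t.\tag{4.1}$$

**Lemma 4.1.** $\mu(\mathcal T)=1-o(1)$.

*Proof.* Let $m=\lceil\log n\rceil$. With probability $1-o(1)$ we have $|t|\ge m\omega$. Given such a size, $t$ can be generated as a random superset of the union of $m$ independent uniform $\omega$-sets. All of these are rejected with probability at most $2^{-m}$. ∎

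### 4.2. Bases and small cliques

Every finite set of real vectors contains a basis of its span in which all members of the set have coordinates in $[-1,1]$. Indeed, take a basis of maximum volume and apply Cramer's rule. We call this a **good basis**. Over other fields, every basis is called good.

**Lemma 4.2.** *Let $\mathcal C$ be a fixed family of subsets of $U$, each of size at most $D\le L/100$. Suppose a $q'$-random subset of $U$, with $q'\le2q$, contains a member of $\mathcal C$ with probability at least $1/2$. Then w.h.p. some member of $\mathcal C$ is a clique of $G$.*

*Proof.* Condition the random set on containing a member, and let $C$ be the first such member. Then $\Pr[Z\subseteq C]\le2(2q)^{|Z|}$ for every $Z$. The variable $X(G)=\mathbb E_C\widetilde{\mathrm{Cl}}_C$ has mean $1$. With $C'$ an independent copy of $C$,

$$\mathbb E_GX^2=\mathbb E\,2^{\binom{|C\cap C'|}2}\le1+\sum_{j\ge2}2\,(2qD2^D)^j=1+o(1).$$

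So $X>0$ w.h.p. ∎

### 4.3. Spread families

**Definition 4.1.** A family $\mathcal S$ is **$d$-spread with core $C$** if $|C|\le d$, every member contains $C$, $\mu(\mathcal S)\ge q^d$, and

$$\mu\{t\in\mathcal S:Z\subseteq t\}\le\sigma^{|Z|}\mu(\mathcal S)\quad\text{for all }Z\text{ disjoint from }C.$$

**Lemma 4.3.** *Every family $\mathcal A$ with $\mu(\mathcal A)\ge\sigma^d$ contains a $d$-spread family.*

*Proof.* Let $\mathcal A_C=\{t\in\mathcal A:C\subseteq t\}$, and choose $C$ maximizing $\sigma^{-|C|}\mu(\mathcal A_C)$. Maximality gives the spread inequality. It also gives $\sigma^{|C|+d}\le\mu(\mathcal A_C)\le\sigma^{2|C|}$. So $|C|\le d$ and $\mu(\mathcal A_C)\ge q^d$. ∎

We use hypercontractivity in the following form [O'D14, Chapters 9–10]. A polynomial $P$ of degree $j$ in uniform signs satisfies $\|P\|_m\le m^{j/2}\|P\|_2$ for $m\ge2$. For independent two-valued variables with probabilities $1/3$ and $2/3$, the factor is $(3m)^{j/2}$.

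The next lemma is a weak version of the level inequalities for global functions [KLLM24].

**Lemma 4.4.** *Let $\mathcal S$ be $d$-spread with core $C$, where $d\le L$. Let $\nu$ be $\mu$ conditioned on $\mathcal S$, and put $m_Z=\mathbb E_\nu\prod_{v\in Z}(\mathbf 1[v\in t]-q)$. Then for $j\ge1$,*

$$\sum_{|Z|=j,\ Z\cap C=\emptyset}m_Z^2\le2\,(4h\sigma)^j.$$

*Proof.* Let $(w_Z)$ be a unit vector indexed by these sets. For two sets $t,t'$, put

$$P=\sum_Zw_Z\prod_{v\in Z}\big(\mathbf 1[v\in t]-\mathbf 1[v\in t']\big),\qquad Q=\sum_{Z\subseteq t\triangle t'}w_Z^2.$$

Under $\nu\times\mu$ we have $\mathbb EP=\sum_Zw_Zm_Z$. Spreadness gives $\mathbb EQ\le(\sigma+q)^j\le(2\sigma)^j$.

Under $\mu\times\mu$, given $t\triangle t'$, the function $P$ is a polynomial of degree $j$ in uniform signs with second moment $Q$. Thus $\mathbb E(P^2/Q)^h\le(2h)^{jh}$, reading $0/0$ as $0$. The density of $\nu$ is at most $q^{-d}\le2^h$. So under $\nu\times\mu$ we have $\mathbb E[P^2/Q]\le2(2h)^j$.

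Cauchy–Schwarz now gives $(\mathbb EP)^2\le2(4h\sigma)^j$. Maximize over $(w_Z)$. ∎

## 5. Exactness analysis, I: Locality

**Definition 5.1.** A **$D$-system** on a vertex set consists of

- a finite index set $I$,
- a **core** $C_i$ of at most $D$ vertices for each $i\in I$, and
- a vector $c(t)\in\mathbb F^I$ for each vertex subset $t$, with $c(t)_i=0$ unless $C_i\subseteq t$.

Its space of **flows** is $\mathcal F=\mathrm{span}_t\,c(t)$. For a graph $H$, let $\mathcal F(H)$ be the space of flows that vanish at every $i$ whose core is not a clique of $H$.

**Theorem 3 (Locality).** *Let $1\le D\le L/100$. There is $p\in[1/2,1]$ such that the following holds for every $D$-system on $[n]$ with $|I|\le2^{LD/100}$.*

*Let $U$ be a $p$-random subset of $[n]$, let $t$ be a $(q/p)$-random subset of $U$, and let $R$ consist of the edges of $G$ not contained in $U$. With probability at least $1-2^{-LD/20}$,*

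$$c(t)=\sum_{C\subseteq t,\ |C|\le D}\varphi_C,\qquad\varphi_C\in\mathcal F(R\cup K_C).$$

*Over $\mathbb R$, one can also require $\|\varphi_C\|_\infty\le n^{3D^2}\max_u\|c(u)\|_\infty$.*

### 5.1. The random experiment

Put $\alpha=1/(4D)$ and $\kappa=\lceil8/\epsilon\rceil$. Starting from $[n]$, perform $D$ rounds. In each round:

1. Remove $\kappa$ successive $\sigma$-random subsets of what remains. Call their union $W$.
2. Remove an $\alpha$-random subset $S$ of what remains, and reveal $G$ on all pairs meeting $S$.

The final remainder $U$ is $p$-random with $p=((1-\sigma)^\kappa(1-\alpha))^D\ge1/2$. The set $t$ is drawn last.

Given the history at any moment, $G$ is uniform on the remaining vertices. If the next set removed is a $\sigma$-random set $W'$, then each remaining vertex independently lies in $W'$ with probability $\sigma$, lies in $t$ with probability at most $2q$, and never lies in both.

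Each round replaces the current system by a $D$-system on the remaining vertices, determined by the history. We measure progress by

$$\mathrm{wt}(C)=\alpha^{|C|}2^{-\binom{|C|}2},\qquad\mathrm{wt}(I)=\sum_{i\in I}\mathrm{wt}(C_i).$$

Thus $\mathrm{wt}(C)$ is the probability that a remaining set $C$ becomes a clique of $G[S]$.

In Sections 5.2–5.4 we fix one round and the history before it, and put $\rho=|I|$.

### 5.2. Moving the clique into $W$

For a set $u$, write $C_u=u\setminus W$.

**Lemma 5.1.** *There is a family $J$, determined by $W$, with $|J|\le2\rho n^D$ and $|C_u|\le D$ for all $u\in J$, such that the following holds. With probability at least $1-\kappa\rho\,2^{-LD/5}$,*

$$c(t)=\sum_{u\in J,\ C_u\subseteq t}a_u\,c(u),\tag{5.1}$$

*where over $\mathbb R$ also $\|a\|_1\le\rho^{\kappa+1}$.*

*Proof.* Let $W_0$ be the union of the pieces removed so far in this round. We maintain an expression for $c(t)$ using only sets $u$ with $u\setminus W_0\subseteq t$ and $|u\setminus W_0|\le m$. Initially $m=n$ and the expression is $c(t)$ itself.

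Let $W'$ be the next piece, and put $X=W'\cup t$. As a function of $X$ and the history, choose a good basis of

$$\{c(u):\ u\setminus W_0\subseteq X,\ |u\setminus W_0|\le m\}.$$

Rewrite the expression in this basis. Over $\mathbb R$, its $\ell_1$-norm grows by a factor of at most $\rho$.

For a basis element $u$ we have $u\setminus(W_0\cup W')=(u\setminus W_0)\cap t$. Given $X$, its vertices lie in $t$ independently, with probability at most $2q/\sigma=2\sigma$. Put $m'=\max\{D,\lfloor2^{-L/4}m\rfloor\}$. The probability that $|(u\setminus W_0)\cap t|>m'$ is at most

$$\binom m{m'+1}(2\sigma)^{m'+1}\le\big(2e\,2^{-L/4}\big)^{m'+1}\le2^{-LD/5}.$$

Take a union bound over the basis, and continue with $m'$. After $\kappa$ steps we have $m=D$.

Finally, for each $C$ with $|C|\le D$, choose a good basis of $\{c(u):C_u=C\}$. Let $J$ index all these basis elements, and rewrite once more. ∎

For $a\in\mathbb F^J$ put $\Phi(a)=\sum_ua_uc(u)$. Let $\partial a$ be the restriction of $\Phi(a)$ to the coordinates whose cores meet $W$. The key observation is:

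$$\text{if }\partial a=0\text{ and }C_u\text{ is a clique of }H\text{ for all }u\in\mathrm{supp}\,a,\text{ then }\Phi(a)\in\mathcal F(H).\tag{5.2}$$

Indeed, if $\Phi(a)_i\ne0$, then $C_i$ misses $W$ and lies in some $u\in\mathrm{supp}\,a$. So $C_i\subseteq C_u$.

Since $t$ misses $W$, the vector $a$ in (5.1) has $\partial a=0$.

### 5.3. Discarding redundant variables

Call $u\in J$ **valid** if every pair in $C_u$ that meets $S$ is an edge of $G$. For a set $C$ of at most $D$ vertices remaining after the round, define

$$J_C=\{u\text{ valid}:C_u\setminus S=C\},\qquad J_{\le C}=\bigcup_{C'\subseteq C}J_{C'},\qquad N_C=\ker\partial\cap\mathbb F^{J_{\le C}}.$$

**Lemma 5.2.** *There are subspaces $Y_C\subseteq\mathbb F^{J_C}$, determined by the history after the round, with the following properties.*

1. *Let $t$ miss $W\cup S$, and let $a$ be supported on $\{u:C_u\subseteq t\}$. Then $a=\sum_{C\subseteq t}(a'_C+a''_C)$ with $a'_C\in Y_C$ and $a''_C\in N_C$. Over $\mathbb R$, both $\sum\|a'_C\|_1$ and $\sum\|a''_C\|_1$ are at most $2\sqrt{|J|}\,\|a\|_1$.*
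2. $\mathbb E\sum_C\mathrm{wt}(C)\dim Y_C\le2^{-L/3}\,\mathrm{wt}(I)$.

*Proof.* For each $J'\subseteq J$ we define numbers $\ell_u(J')\ge0$, for $u\in J'$, and we choose $Y_C$ so that

$$\sum_{u\in J'}\ell_u(J')=\mathrm{rank}\big(\partial|_{\mathbb F^{J'}}\big),\qquad\dim Y_C\le2^{D+2}\sum_{u\in J_C}\ell_u(J_{\le C}).\tag{5.3}$$

*Fields other than $\mathbb R$.* Order $J$, and let $e_u$ be the unit vectors. Put $\ell_u(J')=1$ if $\partial e_u$ is outside the span of the earlier $\partial e_{u'}$ with $u'\in J'$, and $\ell_u(J')=0$ otherwise. Let $Y_C$ be spanned by the $e_u$ with $u\in J_C$ and $\ell_u(J_{\le C})=1$.

Any other $e_u$ with $u\in J_C$ equals, modulo $N_C$, a combination of earlier unit vectors from $J_{\le C}$. Induction along the order gives (1).

*The field $\mathbb R$.* Let $P(J')$ be the orthogonal projection of $\mathbb R^{J'}$ onto the orthogonal complement of $\ker\partial\cap\mathbb R^{J'}$. Let the $\ell_u(J')$ be its diagonal entries. Let $Y_C$ be spanned by the eigenvectors, with eigenvalue at least $2^{-D-2}$, of the principal submatrix of $P(J_{\le C})$ on $J_C$. Then (5.3) holds.

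For $z\in\mathbb R^{J_C}$, let $z'$ be its orthogonal projection to $Y_C$, and let $z^*=P(J_{\le C})(z-z')$. Then $z=z'+z''+z^*$ with $z''\in N_C$, and

$$\|z'\|_2,\ \|z''\|_2\le\|z\|_2,\qquad\|z^*\|_2\le2^{-D/2-1}\|z\|_2.$$

The vector $z^*$ has at most $2^D$ blocks, indexed by $C'\subseteq C$. So their $\ell_2$-norms sum to at most $\|z\|_2/2$. Apply this splitting to each block of $a$, then to each block of the remainder, and so on. The series converges, and gives (1) with both $\sum\|a'_C\|_2$ and $\sum\|a''_C\|_2$ at most $2\|a\|_1$.

*The count.* Fix $W$. For $u\in J$, let $J^u$ consist of those $u'$ for which $C_{u'}$ is contained in $S\cup C_u$ and is a clique of $G\cup K_{C_u}$. This family is independent of $S\cap C_u$ and of $G[C_u]$. If $u$ is valid, then $J^u=J_{\le C_u\setminus S}$.

For each $Z\subseteq C_u$,

$$\Pr[S\cap C_u=Z\text{ and }u\text{ is valid}]\cdot\mathrm{wt}(C_u\setminus Z)\le\mathrm{wt}(C_u).$$

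Summing over $Z$ and using (5.3), we get

$$\mathbb E\sum_C\mathrm{wt}(C)\dim Y_C\le2^{2D+2}\sum_{u\in J}\mathrm{wt}(C_u)\,\mathbb E\,\ell_u(J^u).$$

Let $J^*$ consist of those $u$ for which $C_u$ is a clique contained in $S$. The event $u\in J^*$ has probability $\mathrm{wt}(C_u)$ and is independent of $J^u$. On this event $J^u=J^*$. So the last sum equals the expected rank of $\partial$ on $\mathbb F^{J^*}$.

That rank is at most the number of $i\in I$ for which $C_i$ meets $W$ and $C_i\setminus W$ is a clique contained in $S$. Vertices lie in $W$ independently with probability at most $\kappa\sigma$. Deleting a vertex multiplies the weight of a core by at most $2^D/\alpha$. Averaging over $W$, the expectation in (2) is therefore at most

$$2^{2D+2}\Big[\big(1+\kappa\sigma2^D/\alpha\big)^D-1\Big]\mathrm{wt}(I)\le2^{3D+5}D^2\kappa\sigma\,\mathrm{wt}(I)\le2^{-L/3}\,\mathrm{wt}(I).\qquad∎$$

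### 5.4. One round

Choose a basis of each $Y_C$. Let $I'$ index all these basis vectors, and give those from $Y_C$ the core $C$. Identify $\mathbb F^{I'}$ with $\bigoplus_CY_C$, so that $\Phi$ maps $\mathbb F^{I'}$ into $\mathcal F$.

Call a subset $t$ of the remaining vertices **good** if it has an expression (5.1), including the norm bound over $\mathbb R$. For good $t$, fix such an expression, split it by Lemma 5.2, and put $c'(t)=\sum_Ca'_C$. For other $t$, put $c'(t)=0$. This is the new $D$-system. Denote its flow space by $\mathcal F'$.

Every $c'(t)$ lies in $\ker\partial$, and all edges revealed in the round belong to $R$. So (5.2) gives

$$\Phi(\mathcal F'(H))\subseteq\mathcal F(H\cup R)\quad\text{for every graph }H.\tag{5.4}$$

For good $t$, it also gives

$$c(t)=\Phi(c'(t))+\sum_{C\subseteq t}\Phi(a''_C),\qquad\Phi(a''_C)\in\mathcal F(R\cup K_C).\tag{5.5}$$

Over $\mathbb R$, suppose $\rho\le2^{LD/10}$, and take any seminorm on $\mathbb R^I$. Then both $\|\Phi(c'(t))\|$ and $\sum_C\|\Phi(a''_C)\|$ are at most

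$$2\sqrt{|J|}\,\rho^{\kappa+1}\max_u\|c(u)\|\le n^{2D}\max_u\|c(u)\|.\tag{5.6}$$

### 5.5. Proof of Theorem 3

Let $I_j$ be the index set after $j$ rounds. Every core has weight between $2^{-LD/100}$ and $1$. So Lemma 5.2(2) gives

$$\mathbb E|I_j|\le2^{LD/50}\cdot2^{-jL/3}.$$

We need three events: every $|I_j|$ is at most $2^{LD/10}$; the set $t$ is good in every round; and $I_D$ is empty. By Markov's inequality and Lemma 5.1, the probability that one of them fails is at most

$$D\,2^{-2LD/25}+D\kappa\,2^{-LD/10}+2^{-LD/4}\le2^{-LD/20}.$$

When all three hold, substitute (5.5) into itself $D$ times. The last remainder is zero because $I_D$ is empty. By (5.4), every other term is carried into $\mathcal F(R\cup K_C)$ of the original system, for some $C\subseteq t$.

Over $\mathbb R$, apply (5.6) in each round to the pullback of the original $\ell_\infty$-norm. The total factor is at most $\sum_{j=1}^Dn^{2Dj}\le n^{3D^2}$. ∎

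## 6. Exactness analysis, II: Two consequences

### 6.1. Proof of Theorem 1

Take $D=\lfloor L/100\rfloor$ and $c(t)=(y_0(t),y(t))$ from Section 4.1. The core of a coordinate is its label, or $\emptyset$ if it has none. This is a $D$-system with $r+1\le2^{LD/100}$ coordinates. By (4.1), every flow $(z_0,z)$ satisfies $Az=z_0b$.

By Theorem 3 and Lemma 4.1, with probability $1-o(1)$ we have both $y_0(t)=1$ and $c(t)=\sum_C\varphi_C$. Some $\varphi_C$ then has $z_0\ne0$. Dividing by $z_0$ shows that $R\cup K_C$ is accepted.

Let $\mathcal C$ be the family of $C\subseteq U$ with $|C|\le D$ for which $R\cup K_C$ is accepted. With probability $1-o(1)$ over $(U,R)$, this family satisfies the hypothesis of Lemma 4.2. It is independent of $G[U]$, so w.h.p. some $C\in\mathcal C$ is a clique. Then $G\supseteq R\cup K_C$, and $G$ is accepted. ∎

### 6.2. Making the pseudo-expectation exact

**Theorem 4 (Exact correction).** *Let $D=\lfloor\epsilon\sqrt{\log n}/70\rfloor$. Fix at most $2^{LD/100}$ functions $f_i:2^{[n]}\to[-1,1]$, where $f_i(t)=0$ unless $C_i\subseteq t$, and $|C_i|\le D$. Then there are linear functionals $\lambda_G$ on the real functions of $t$ such that:*

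1. *for every $G$, $\lambda_G(f_i)=0$ whenever $C_i$ is not a clique of $G$;*
2. *for every $i$, $\mathbb E_G|\lambda_G(f_i)-\widetilde E_Gf_i|\le2^{-LD/50}$.*

Since $\lambda_G$ is a functional on functions, it also respects every linear identity among the $f_i$ exactly.

*Proof.* Apply Theorem 3 to $c(t)=(f_i(t))_i$. Given $(U,R)$, call $t\subseteq U$ *bad* if it has no decomposition with the stated norm bound. For the other $t$, fix a decomposition $(\varphi_C(t))_C$. Put $\varphi_C(t)=0$ if $t$ is bad or $C\not\subseteq t$. These functions are independent of $G[U]$.

Applying $\widetilde E^U_G$ coordinatewise with $q'=q/p$, define

$$v_G=\mathbb E_U\sum_{C\subseteq U,\ C\text{ a clique of }G}\widetilde E^U_G\varphi_C.$$

This is a linear combination of vectors in $\mathcal F(G)$, so $v_G\in\mathcal F(G)$. Write $v_G=\sum_t\lambda(t)c(t)$, and put $\lambda_G(f)=\sum_t\lambda(t)f(t)$. Then (1) holds.

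By Lemma 3.2,

$$\widetilde E_Gc-v_G=\mathbb E_U\Big[\widetilde E^U_G(c\,\mathbf 1_{\rm bad})+\sum_{C\text{ not a clique}}\widetilde E^U_G\varphi_C\Big].$$

Apply Lemma 3.1 conditionally on $(U,R)$, using part (1) for the first term and part (2) for the sum. In each coordinate, the expected absolute value is at most

$$2^{-LD/40}+2n^D\cdot n^{3D^2}\cdot2^{-L^2/100}.$$

Since $n^{5D^2}\le2^{L^2/200}$, this is at most $2^{-LD/50}$. ∎

## 7. Positivity analysis

### 7.1. Nonnegative functions

**Lemma 7.1.** *Let $\mathcal S$ be $d$-spread with core $C$, where $d\le L/100$. Then*

$$\widetilde E_G\mathbf 1_{\mathcal S}=\widetilde{\mathrm{Cl}}_C\cdot\mu(\mathcal S)\,(1+\Delta)+\mathrm{err},\qquad\|\Delta\|_h\le\tfrac14,\qquad\|\mathrm{err}\|_2\le2^{-L^2/100},$$

*where the norms are over $G$.*

*Proof.* Lemma 3.1(2) gives this form with $\Delta=\sum_{j=1}^{\tau-|C|}\Delta_j$, where

$$\Delta_j=(1-q)^{-j}\sum_{|Z|=j,\ Z\cap C=\emptyset}m_Z\,g_Z.$$

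We have $|g_Z|\le2^{j\tau}$. Also $\mathbb E[g_{Z_1}\cdots g_{Z_h}]=0$ if some vertex lies in exactly one of the $Z_l$.

Let $\eta_v$ be independent variables equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean $0$, and all their higher moments are at least $1$. Comparing the $h$-th moments term by term gives

$$\|\Delta_j\|_h\le2^{j(\tau+1)}\Big\|\sum_Z|m_Z|\prod_{v\in Z}\eta_v\Big\|_h.$$

By hypercontractivity and Lemma 4.4, this is at most $\sqrt2\,(10h\,2^\tau\sqrt\sigma)^j$. Since $2^\tau\sqrt\sigma\le2^{-3L/20}$, the sum over $j$ is $o(1)$. ∎

Write $z^-=\max\{-z,0\}$.

**Corollary 7.1.** *Every fixed $f:2^{[n]}\to[0,1]$ satisfies $\mathbb E_G(\widetilde E_Gf)^-\le2^{-L^2/1000}$.*

*Proof.* By convexity it suffices to treat the indicator of a family. Put $d=\lfloor L/200\rfloor$. By Lemma 4.3, the family splits into at most $q^{-d}$ families that are $d$-spread, and a remainder of measure less than $\sigma^d$.

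Use Lemma 3.1(1) on the remainder and Lemma 7.1 on the other parts, noting that $(1+\Delta)^-\le|\Delta|^h$. The total is at most

$$\sigma^{d/2}+2^{d^2}4^{-h}+q^{-d}2^{-L^2/100}\le2^{-L^2/1000}.\qquad∎$$

*Proof of Theorem 2(2).* In Section 4.1, use only the $\omega$-sets accepted with solutions in $[0,1]^r$. Let $t_i\in\mathcal T$ maximize $y_i$, and put $\delta=2^{-L^2/2000}$. W.h.p. all of the following hold:

- $\widetilde E_Gy_i\ge-\delta\,y_i(t_i)$ for every $i$, by Corollary 7.1;
- $|\widetilde E_Gy_i|\le\delta$ whenever the label of $y_i$ is a non-edge, by Lemma 3.1(2);
- $\widetilde E_Gy_0\ge1/2$, by Lemma 3.1(1) applied to $1-y_0$, and Lemma 4.1.

Then the vector

$$\frac{\widetilde E_Gy+\delta\sum_{i=1}^ry(t_i)}{\widetilde E_Gy_0+\delta r}$$

is nonnegative and solves $Ay=b$. Its coordinates labelled by non-edges are at most $2\delta(r+1)\le n^{-c_0\epsilon^2\log n}$. ∎

### 7.2. Reweighting the cliques

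For the rest of the section, take $D$ as in Theorem 4, and put $d=\lfloor\epsilon D/1000\rfloor$. Under the hypothesis of Theorem 2(1),

$$r+1\le\sigma^{-d}/4,\qquad n^d\le2^{LD/500}.$$

**Definition 7.1** (cf. [She26]). For a nonnegative function $g$ and $|C|\le d$, the **score** $s_C(g)$ is the maximum of $\min_{t\in\mathcal S}g(t)$ over the $d$-spread families $\mathcal S$ with core $C$. It is $0$ if there is no such family. Put

$$g^\sharp(t)=\max_{C\subseteq t,\ |C|\le d}s_C(g).$$

**Lemma 7.2.** $\mu\{t:g(t)>g^\sharp(t)\}<\sigma^d$.

*Proof.* Otherwise this set contains a $d$-spread family, by Lemma 4.3. A member of that family minimizing $g$ has $g(t)\le g^\sharp(t)$, a contradiction. ∎

Deleting the exceptional sets could lower the scores and create new exceptions. We reweight instead. Call a nonnegative function $\beta$ supported on $\mathcal T$ **balanced** if $\beta y_j\le(\beta y_j)^\sharp$ everywhere, for all $0\le j\le r$.

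**Lemma 7.3.** *Every $\mathcal T'\subseteq\mathcal T$ with $\mu(\mathcal T')\ge1/4$ supports a nonzero balanced function.*

*Proof.* For $\beta$ in the probability simplex on $\mathcal T'$ and $t\in\mathcal T'$, put

$$F(\beta)(t)=\min_{j:\ y_j(t)>0}\frac{(\beta y_j)^\sharp(t)}{y_j(t)}.$$

The map $F$ is continuous and nonnegative. By Lemma 7.2 and $(r+1)\sigma^d\le1/4$, every $\beta$ has a point $t\in\mathcal T'$ with $F(\beta)(t)\ge\beta(t)$.

For $\gamma>0$, apply Brouwer's theorem to the normalization of $F(\beta)+\gamma\mathbf 1$. This gives $\beta_\gamma$ and a scalar $\theta$ with $F(\beta_\gamma)+\gamma\mathbf 1=\theta\beta_\gamma$. Evaluating at the point above shows that $\theta>1$. So $F(\beta_\gamma)+\gamma\mathbf 1\ge\beta_\gamma$. Any limit point as $\gamma\to0$ is balanced. ∎

### 7.3. Last step

*Proof of Theorem 2(1).* Call a set $C$ an **anchor** if $s_C(\beta)>0$ for some balanced $\beta$, and fix one such $\beta$ for each anchor.

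Every set in the support of a balanced function contains an anchor. So by Lemma 7.3, the members of $\mathcal T$ containing no anchor have measure less than $1/4$. By Lemmas 4.1 and 4.2, w.h.p. some anchor is a clique of $G$.

**The test functions.** Fix an anchor and its $\beta$. Put $g_j=\beta y_j$ and $s_{j,C}=s_C(g_j)$. When $s_{j,C}>0$, let $\mathcal S_{j,C}$ be a family attaining this score. When $g_j(t)>0$, choose $C_j(t)\subseteq t$ with $g_j(t)\le s_{j,C_j(t)}$.

For each $j$, list the following functions, where $B$ and $C$ range over the sets of positive score:

- $\mathbf 1_{\mathcal S_{j,B}}$, with core $B$;
- $f_{j,B,C}=\big(g_j-s_{j,B}\mathbf 1_{\mathcal S_{j,B}}\big)\cdot\mathbf 1[C_j(t)=C]\,/\,s_{j,C}$, with core $C$;
- $g_j/\max g_j$, with the label of $y_j$ as its core, if $y_j$ is labelled and $g_j\ne0$.

All of them take values in $[0,1]$. For every such $B$,

$$g_j=s_{j,B}\mathbf 1_{\mathcal S_{j,B}}+\sum_Cs_{j,C}\,f_{j,B,C}.\tag{7.1}$$

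The list has at most $n^{4d}\le2^{LD/100}$ members, so Theorem 4 provides $\lambda_G$.

**The good event.** Put $\delta=n^{-3d}$. We require that

- every listed $f$ has $|\lambda_G(f)-\widetilde E_Gf|\le\delta$ and $\widetilde E_Gf\ge-\delta$;
- every listed family $\mathcal S$ whose core is a clique has $\widetilde E_G\mathbf 1_{\mathcal S}\ge q^d/4$.

By Theorem 4, Corollary 7.1, Lemma 7.1 and Markov's inequality, this fails with probability at most $2n^{7d}2^{-LD/50}$. There are at most $2n^d$ anchors, so w.h.p. it holds for all of them.

**The solution.** Take an anchor that is a clique, and consider any $j$.

Suppose no clique has positive score for $g_j$. Then either $g_j=0$, or $\lambda_G$ vanishes on every term of (7.1). In both cases $\lambda_G(g_j)=0$.

Otherwise let $B$ be a clique of maximum score. In (7.1), the terms whose $C$ is not a clique vanish exactly, however large their scores. All other terms have $s_{j,C}\le s_{j,B}$. Hence

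$$\lambda_G(g_j)\ge s_{j,B}\big(q^d/4-\delta-4n^d\delta\big)>0.$$

This second case applies to $j=0$, because the anchor is a clique.

Put $y^*_j=\lambda_G(g_j)/\lambda_G(g_0)$. Then $y^*\ge0$, and $Ay^*=b$ by (4.1). By Theorem 4(1), $y^*_j=0$ whenever the label of $y_j$ is a non-edge. So $G$ is accepted. ∎

## 8. Conclusion

Among formulations fixed in advance, no choice of variables, coefficients or hard constraints lets a polynomial-size linear system or linear program refute $n^{1-\epsilon}$-cliques in $G(n,1/2)$. For linear systems the bound is tight up to the constant in the exponent. Two questions remain.

1. Does Theorem 2(1) hold with size $n^{\Omega(\log n)}$? For fixed $\epsilon$, the loss comes from the factor $n^{3D^2}$ in Theorem 3, and a bound $n^{O(D)}$ would remove it.
2. Does the analogue for semidefinite formulations, with arbitrary coefficients and no margin, hold for $\omega\le n^{1/2-\epsilon}$? Theorem 3 applies to the linear constraints of any small formulation. What is missing is a matrix version of Section 7.2.

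## References

[AKS98] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[BGW99] L. Babai, A. Gál, A. Wigderson. Superpolynomial lower bounds for monotone span programs. *Combinatorica*, 1999.

[BHK+19] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 2019.

[BM13] M. Braverman, A. Moitra. An information complexity approach to extended formulations. *STOC*, 2013.

[BM25] J. Błasiok, L. Meierhöfer. Hardness of clique approximation for monotone circuits. *CCC*, 2025.

[BR20] J. Brown-Cohen, P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. *SODA*, 2020.

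[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[dREGR26] S. de Rezende, D. Engström, Y. Ghannane, K. Risse. Superpolynomial length lower bounds for tree-like semantic proof systems with bounded line size. arXiv:2604.28172, 2026.

[dRPR23] S. de Rezende, A. Potechin, K. Risse. Clique is hard on average for unary Sherali–Adams. *FOCS*, 2023.

[FK00] U. Feige, R. Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. *Random Structures & Algorithms*, 2000.

[FK03] U. Feige, R. Krauthgamer. The probable value of the Lovász–Schrijver relaxations for maximum independent set. *SIAM Journal on Computing*, 2003.

[Hru20] P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 2020.

[KL26] P. Kothari, A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

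[KLLM24] P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. *Journal of the AMS*, 2024.

[KM21] P. Kothari, P. Manohar. A stress-free sum-of-squares lower bound for coloring. *CCC*, 2021.

[KW93] M. Karchmer, A. Wigderson. On span programs. *Structure in Complexity Theory*, 1993.

[Nag15] R. Nagpal. *FI-modules and the cohomology of modular representations of symmetric groups.* PhD thesis, University of Wisconsin–Madison, 2015.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[OP19] M. de Oliveira Oliveira, P. Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory*, 2019.

[Pan21] S. Pang. SOS lower bound for exact planted clique. *CCC*, 2021.

[PP24] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the AMS*, 2024.

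[PR18] T. Pitassi, R. Robere. Lifting Nullstellensatz to monotone span programs over any field. *STOC*, 2018.

[Raz90] A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 1990.

[Ros14] B. Rossman. The monotone complexity of k-clique on random graphs. *SIAM Journal on Computing*, 2014.

[RPRC16] R. Robere, T. Pitassi, B. Rossman, S. Cook. Exponential lower bounds for monotone span programs. *FOCS*, 2016.

[She26] K. Sheshadri. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471, 2026.
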